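\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\oa}{\overline{\alpha}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\Jacobi}{\mathsf{Jacobi}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of Non-Asymptotic Convergence for\\ the Probability Flow ODE Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
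\maketitle

\begin{abstract}
Li, Wei, Chen and Chi showed that $T$ steps of the probability flow ODE sampler reach total
variation error $\widetilde O(d^2/T+d^6/T^2)$, plus terms linear in the score error and the mean
Jacobian error. We give a short, self-contained proof of their theorem. It examines one step at a
time and rests on two lemmas. The first bounds a density ratio by Jensen's inequality. The second
uses the one-dimensional maximal inequality to show that the learned update is one-to-one outside
a set of small probability. The argument needs no posterior tail bounds, trajectories or stopping
times, and it does not presuppose that the updates are invertible. It yields the discretization
error $O(d^2\log^2T/T)$, with no $d^6$ term. One further lemma, a Cram\'er--Rao bound, lowers this
to $O(d\log^2T/T)$ with no burn-in condition on $T$.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, probability flow ODE, total variation,
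maximal inequality, Lusin--Lipschitz approximation

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Diffusion models produce new data by learning to remove noise \citep{sohl,ho,song}. They involve
two processes in $\R^d$:
\begin{itemize}
\item[1)] a forward process $X_0\to X_1\to\cdots\to X_T$, which corrupts a data point until it is
nearly Gaussian;
\item[2)] a reverse process $Y_T\to Y_{T-1}\to\cdots\to Y_1$, which starts from a Gaussian vector
and uses estimated score functions to keep the law $p_t$ of $Y_t$ near the law $q_t$ of $X_t$.
\end{itemize}
When the reverse steps inject noise, the chain rule for relative entropy compares the two
processes. When they are deterministic, as for the probability flow ODE, that comparison is
vacuous. The main theorem of \citet[Theorem~1]{lwcc} handles the deterministic case with no
smoothness condition on the data. It states that
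\begin{equation}\label{eq:original}
\TV(q_1,p_1)\lesssim \frac{d^2\log^4T}{T}+\frac{d^6\log^6T}{T^2}
+\sqrt{d\log^3T}\,\varepsilon_{\score}+d(\log T)\,\varepsilon_{\Jacobi},
\end{equation}
where $\varepsilon_{\score}$ and $\varepsilon_{\Jacobi}$ are the average errors in the scores and
in their Jacobians. The original proof follows the ratio $q_t/p_t$ along whole trajectories of the
sampler. It must therefore keep those trajectories in a region of high density, stop them when the
accumulated error becomes large, and account separately for the ways in which they can stop.

\paragraph{This paper.}
We prove \eqref{eq:original} under the original assumptions by studying a single step started from
the true law $q_t$.
\begin{itemize}
\item \emph{A one-sided estimate suffices.} Total variation requires only a lower bound on a
density ratio. Jensen's inequality supplies it (Lemma~\ref{lem:ratio}), in place of two-sided
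expansions and the posterior tail bounds behind them.
\item \emph{Injectivity is proved where it is needed.} The assumptions allow the learned update to
fold space, which obstructs the change of variables formula. We show that it is one-to-one on a
set of large probability (Lemma~\ref{lem:lusin}). This is the main new ingredient.
\item \emph{The bound improves.} The first two terms of \eqref{eq:original} become $d^2\log^2T/T$.
An optional supplement (Lemma~\ref{lem:fisher}) reduces this to $d\log^2T/T$.
\end{itemize}

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm, $\|A\|$ and $\|A\|_\F$ for the spectral and Frobenius norms,
$J_f$ for the Jacobian matrix of $f$, and $\Leb$ for Lebesgue measure. A law and its density share
one symbol. We set $\TV(P,Q)=\sup_B\{P(B)-Q(B)\}$, the supremum being over Borel sets, and apply
$\TV$ to random vectors through their laws. The relation $f\lesssim g$, or $f=O(g)$, means
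$f\le Cg$ with $C$ depending only on the numerical constant $c_1$ in \eqref{eq:schedule};
$\widetilde O$ also hides logarithms.

\section{Preliminaries}

\paragraph{The forward process.}
Given $\beta_1,\dots,\beta_T\in(0,1)$, put $\alpha_t=1-\beta_t$ and $\oa_t=\alpha_1\cdots\alpha_t$.
Let $X_0\sim p_{\mathsf{data}}$ and
\begin{equation}\label{eq:forward}
X_t=\sqrt{\alpha_t}\,X_{t-1}+\sqrt{\beta_t}\,W_t,\qquad 1\le t\le T,
\end{equation}
where the $W_t\sim\N(0,I_d)$ are independent of one another and of $X_0$. Then
$X_t=\sqrt{\oa_t}X_0+\sqrt{1-\oa_t}\,Z_t$ with $Z_t\sim\N(0,I_d)$ independent of $X_0$. For
$t\ge1$ the density $q_t$ is smooth and positive, and its \emph{score function} is
$s_t^\star=\nabla\log q_t$.

\paragraph{The reverse process.}
A deterministic sampler draws $Y_T\sim\N(0,I_d)$ and sets $Y_{t-1}=\Phi_t(Y_t)$ for $t=T,\dots,2$.
The map $\Phi_t$ is built from an estimate $s_t$ of $s_t^\star$. The law $p_t$ of $Y_t$ need not
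have a density.

\section{Algorithm and main results}

\subsection{Assumptions and learning rates}

The setting is that of \citet{lwcc}.

\paragraph{Score estimates.} Both errors are averaged over time and over the forward process.

\begin{assumption}\label{as:score}
$\frac1T\sum_{t=1}^T\E\big|s_t(X_t)-s_t^\star(X_t)\big|^2\le\varepsilon_{\score}^2$.
\end{assumption}

\begin{assumption}\label{as:jacobi}
Every $s_t$ is continuously differentiable, and
$\frac1T\sum_{t=1}^T\E\big\|J_{s_t}(X_t)-J_{s_t^\star}(X_t)\big\|\le\varepsilon_{\Jacobi}$.
\end{assumption}

\paragraph{Target data distributions.} For an arbitrary constant $c_R>0$ we assume
\begin{equation}\label{eq:bounded}
\Prob\big(|X_0|\le T^{c_R}\big)=1.
\end{equation}
\citet{lwcc} also ask that $X_0$ be absolutely continuous, which we do not need.

\paragraph{Learning rate schedule.} With $T\ge2$ and $\eta\coloneqq c_1(\log T)/T$, take
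\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad \beta_t=\eta\min\big\{\beta_1(1+\eta)^t,\,1\big\}\quad(2\le t\le T).
\end{equation}
In the original statement $c_0$ and $c_1$ are sufficiently large constants, and $c_1$ must be large
relative to $c_0$ and $c_R$ for $X_T$ to be nearly Gaussian. For us any $c_0>0$ and
$c_1\ge4\max\{c_0,\,c_R+1\}$ will do.

\subsection{The ODE-based deterministic sampler}

The sampler is the following discretization of the probability flow ODE of \citet{song}:
\begin{equation}\label{eq:sampler}
Y_T\sim\N(0,I_d),\qquad Y_{t-1}=\Phi_t(Y_t),\qquad
\Phi_t(x)=\frac1{\sqrt{\alpha_t}}\Big(x+\frac{\beta_t}{2}s_t(x)\Big).
\end{equation}

\begin{theorem}\label{thm:main}
Under \eqref{eq:bounded} and Assumptions~\ref{as:score} and~\ref{as:jacobi}, the sampler
\eqref{eq:sampler} with the schedule \eqref{eq:schedule} obeys
\begin{equation}\label{eq:main}
\TV(q_1,p_1)\lesssim\frac{d^2\log^2T}{T}+\sqrt{d+\log T}\,(\log T)\,\varepsilon_{\score}
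+d(\log T)\,\varepsilon_{\Jacobi}.
\end{equation}
In particular \eqref{eq:original} holds, since $d+\log T\lesssim d\log T$.
\end{theorem}

\begin{theorem}\label{thm:linear}
Under the same conditions, the first term in \eqref{eq:main} may be replaced by $d\log^2T/T$.
\end{theorem}

The proofs are in Sections~\ref{sec:main-proof} and~\ref{sec:linear-proof}. Some comments come
first.

\paragraph{Iteration complexity and stability.}
With exact scores, $\widetilde O(d/\varepsilon)$ steps give $\TV(q_1,p_1)\le\varepsilon$, for every
$\varepsilon\in(0,1)$. With inexact scores the bound grows linearly in both errors. The proof uses
only the first moment of the score error.

\paragraph{The assumptions do not make the updates invertible.}
Let $\chi$ be smooth, equal to $1$ on $\{|x|\le1\}$ and to $0$ on $\{|x|\ge2\}$. Put
$h(x)=x+\frac{\beta_T}2s_T^\star(x)$, use exact scores for $t<T$, and let
\[
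s_T(x)=s_T^\star(x)-\frac{2}{\beta_T}\,\chi(x/r)\,\big(h(x)-h(0)\big).
\]
The perturbation and its Jacobian are bounded uniformly in $r\in(0,1]$ and vanish for $|x|\ge2r$.
Hence both errors tend to $0$ with $r$. Yet $\Phi_T$ is constant on $\{|x|\le r\}$, so $Y_{T-1}$
has an atom. The identity $p_{\phi(Y)}(\phi(x))=p_Y(x)/\det J_\phi(x)$, which is used in the proof
of \citet[Lemma~4]{lwcc}, presupposes an injective map and so does not follow from the assumptions.
Our proof shows that their theorem is nevertheless true as stated.

\paragraph{Comparisons to previous works.}
\citet{sharp} refined the trajectory analysis for the same sampler and assumptions. They obtained
$d\log^4T/T+\sqrt d(\log^2T)\varepsilon_{\score}+d(\log^2T)\varepsilon_{\Jacobi}$ when
$T\gtrsim d^2\log^5T$. Theorem~\ref{thm:linear} implies this bound and drops the condition on $T$.

The most concise earlier analyses we know are those of \citet{tang} and \citet{liang}, and we take
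an idea from each. \citet{tang} work with a one-sided bound on the density ratio. They prove it on
a typical set, and then propagate it along trajectories up to a first exit time. \citet{liang} use
the one-step recursion \eqref{eq:telescope} below. They also assume that certain second derivatives
of the score are accurate, and they rely on the update being a diffeomorphism. Both papers adapt to
the intrinsic dimension of the data, which we do not attempt. Both treat the DDIM coefficient
rather than $\beta_t/2$ and measure Jacobian errors in mean square, so neither result contains
\eqref{eq:original}. Lemma~\ref{lem:lusin} is what allows their two ideas to be combined under the
first-moment Assumption~\ref{as:jacobi}.

\section{Other related works}

\paragraph{Convergence theory for diffusion models.}
\citet{cai} analyze the update \eqref{eq:sampler} together with a score estimator and obtain
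nearly minimax rates. For stochastic samplers, \citet{liyan} proved an $\widetilde O(d/T)$ rate in
total variation. \citet{aghapour} bound the one-step error of a stochastic sampler through a lower
bound on a log density ratio that holds at every point. This is close in spirit to
Lemma~\ref{lem:ratio}, but their map uses the exact denoiser and is a bijection. Obtaining linear
dependence on $d$ by summing increments of a Fisher information or a mean square error is an idea
from \citet{benton}, \citet{conforti} and \citet{reeves}. \citet{sharp} brought the approach of
\citet{benton} to deterministic samplers. Lemma~\ref{lem:fisher} is a discrete form of this idea.

\paragraph{Lipschitz approximation of Sobolev maps.}
A Sobolev map is Lipschitz outside a small set. The classical proof uses a maximal function of the
gradient and the overlap of two balls \citep{liu,hajlasz}, and at the $L^1$ endpoint its constants
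depend on $d$. Dimension-free versions for Gaussian measures appear in \citet{abt} and
\citet{shaposhnikov}. Lemma~\ref{lem:lusin} keeps the classical outline but works along lines, as
in the method of rotations and the weak-type estimate of \citet{bvy}. It asks only that \emph{most}
Gaussian directions be good, and this removes the dimension from the constant. We are not aware of
an earlier statement of this weighted form.

\section{Analysis}

\subsection{Preliminary facts}\label{sec:facts}

We may assume $\eta\le1/6$, since otherwise $\log^2T/T\gtrsim1$ and both theorems are trivial. As
$c_1\ge4$, this forces $T>16$.

\paragraph{Two classical tools.}
F.~Riesz's maximal inequality \citep{riesz} says that for integrable $g:\R\to[0,\infty)$ and
$\lambda>0$,
\begin{equation}\label{eq:riesz}
\Leb\Big\{a\in\R:\ \int_a^{a+r}g>\lambda r\text{ for some }r>0\Big\}\le\frac1\lambda\int_\R g .
\end{equation}
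The area formula \citep[Section~3.3]{evans} says that if $\phi\in C^1(\R^d;\R^d)$ is one-to-one on
a Borel set $D$, then for every Borel function $g\ge0$,
\begin{equation}\label{eq:area}
\int_{\phi(D)}g(y)\dd y=\int_Dg(\phi(x))\,|\det J_\phi(x)|\dd x .
\end{equation}

\paragraph{Properties of the learning rates.}
The schedule enters only through the next lemma, proved in Appendix~\ref{app:schedule}.

\begin{lemma}\label{lem:schedule}
For $2\le t\le T$ we have $\delta_t\coloneqq\beta_t/(1-\oa_t)\le3\eta\le1/2$. Moreover,
$\TV(q_T,p_T)\le\sqrt d/T$.
\end{lemma}

\paragraph{One step at unit noise level.}
Fix $2\le t\le T$, and write $\delta=\delta_t$, $\sigma=\sqrt{1-\oa_t}$,
$U=\sqrt{\oa_t}X_0/\sigma$ and $Z=Z_t$. Since $\alpha_t-\oa_t=\sigma^2(1-\delta)$,
\[
X\coloneqq\frac{X_t}{\sigma}=U+Z,\qquad
X^-\coloneqq\frac{\sqrt{\alpha_t}X_{t-1}}{\sigma}\overset{\mathrm d}{=}U+\sqrt{1-\delta}\,Z .
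\]
Let $q$ and $q^-$ be their densities, and let $s(x)=\nabla\log q(x)=\sigma s_t^\star(\sigma x)$. In
these units the update is
\begin{equation}\label{eq:phi}
\phi(x)\coloneqq\frac{\sqrt{\alpha_t}}{\sigma}\Phi_t(\sigma x)=x+\frac\delta2s(x)+u(x),
\qquad u(x)\coloneqq\frac{\beta_t}{2\sigma}(s_t-s_t^\star)(\sigma x).
\end{equation}
Put $\varepsilon_{\score,t}=\E|s_t(X_t)-s_t^\star(X_t)|$ and
$\varepsilon_{\Jacobi,t}=\E\|J_{s_t}(X_t)-J_{s_t^\star}(X_t)\|$. Because
$\beta_t\le\beta_t/\sigma\le\delta$,
\begin{equation}\label{eq:u}
\E|u(X)|\le\delta\,\varepsilon_{\score,t},\qquad \E\|J_u(X)\|\le\delta\,\varepsilon_{\Jacobi,t}.
\end{equation}

\paragraph{Properties of the score function.}
Differentiating $q(x)=(2\pi)^{-d/2}\,\E e^{-|x-U|^2/2}$ gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
s(x)=-\E[Z\mid X=x],\qquad H(x)\coloneqq J_s(x)=\operatorname{Cov}(Z\mid X=x)-I_d\succeq-I_d .
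\end{equation}
Consequently
\begin{equation}\label{eq:m}
m(x)\coloneqq\E\big[|Z|^2\mid X=x\big]=d+\Tr H(x)+|s(x)|^2,\qquad \E\,m(X)=d .
\end{equation}
Set $K=\sqrt{2d+8\log T}$. By \eqref{eq:tweedie} we have $\|H\|_\F\le\sqrt d+m$, so the
inequalities of Jensen and Markov give
\begin{equation}\label{eq:moments}
\E\|H(X)\|_\F^2\le2d+2\,\E|Z|^4\le8d^2,\qquad
\Prob\big(|s(X)|>K\big)\le e^{-K^2/4}\,\E e^{|Z|^2/4}\le T^{-2}.
\end{equation}
Here we used $\E|Z|^4=d(d+2)$ and $\E e^{|Z|^2/4}=2^{d/2}$.

\subsection{Analysis for the probability flow ODE sampler (Theorem~\ref{thm:main})}
\label{sec:main-proof}

\paragraph{Step 1: reducing to a single step.}
Let $\Delta_t=\TV(X_{t-1},\Phi_t(X_t))$. Applying the same map to two laws cannot increase their
distance, so the triangle inequality gives $\TV(q_{t-1},p_{t-1})\le\Delta_t+\TV(q_t,p_t)$.
Therefore
\begin{equation}\label{eq:telescope}
\TV(q_1,p_1)\le\TV(q_T,p_T)+\sum_{t=2}^T\Delta_t .
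\end{equation}
We now fix $t$ and use the notation of Section~\ref{sec:facts}, in which
$\Delta_t=\TV(X^-,\phi(X))$.

\paragraph{Step 2: bounding the density ratio from below.}
Collect the local errors in the function
\[
\xi(x)\coloneqq\delta^2m(x)+\delta^2\|H(x)\|_\F^2+K|u(x)|+d\,\|J_u(x)\| .
\]

\begin{lemma}\label{lem:ratio}
If $|s(x)|\le K$ and $\xi(x)\le1/4$, then
$q^-(\phi(x))\,\det J_\phi(x)\ge\big(1-3\xi(x)\big)\,q(x)$.
\end{lemma}

The proof is in Appendix~\ref{app:ratio}. It bounds $\log(q^-\circ\phi/q)$ and $\log\det J_\phi$
from below, and the first-order terms $\mp\frac\delta2\Tr H$ cancel.

\paragraph{Step 3: finding a large set on which the update is one-to-one.}
The next lemma is proved in Appendix~\ref{app:lusin}.

\begin{lemma}\label{lem:lusin}
There is a Borel set $\cL\subseteq\{|s|\le K\}$ such that $|u(x)-u(x')|\le\frac12|x-x'|$ for all
$x,x'\in\cL$, and
\[
\Prob(X\notin\cL)\le T^{-2}+64K\,\E|u(X)|+64\,\E\|J_u(X)\|_\F .
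\]
\end{lemma}

Since $H\succeq-I_d$ on all of $\R^d$, we have $\langle s(x)-s(x'),x-x'\rangle\ge-|x-x'|^2$. For
$x,x'\in\cL$ it follows that
\[
\langle\phi(x)-\phi(x'),\,x-x'\rangle\ge\Big(1-\frac\delta2-\frac12\Big)|x-x'|^2\ge\frac14|x-x'|^2 .
\]
Thus $\phi$ is one-to-one on $\cL$.

\paragraph{Step 4: changing variables.}
Given a Borel set $B$, let $D=\cL\cap\{\xi\le1/4\}\cap\phi^{-1}(B)$. By \eqref{eq:area} and
Lemma~\ref{lem:ratio},
\[
\Prob(X^-\in B)\ge\int_{\phi(D)}q^-\ge\int_D(1-3\xi)\,q
\ge\Prob(X\in D)-3\,\E\big[\xi(X)\mathbf 1\{\xi(X)\le1/4\}\big].
\]
On the other hand, $\Prob(\phi(X)\in B)\le\Prob(X\in D)+\Prob(X\notin\cL)+\Prob(\xi(X)>1/4)$.
Subtracting and taking the supremum over $B$, we get
\[
\Delta_t\le\Prob(X\notin\cL)+\E\min\{1,4\xi(X)\}.
\]
Define $\Gamma_t\coloneqq\E\min\{1,\delta^2\|H(X)\|_\F^2\}$. Lemma~\ref{lem:lusin}, \eqref{eq:u},
\eqref{eq:m} and $\|J_u\|_\F\le d\|J_u\|$ now yield
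\begin{equation}\label{eq:onestep}
\Delta_t\le T^{-2}+4d\delta_t^2+4\Gamma_t
+68\,\delta_t\big(K\varepsilon_{\score,t}+d\,\varepsilon_{\Jacobi,t}\big).
\end{equation}

\paragraph{Step 5: summing over the steps.}
The two assumptions and the Cauchy--Schwarz inequality give
$\sum_t\varepsilon_{\score,t}\le T\varepsilon_{\score}$ and
$\sum_t\varepsilon_{\Jacobi,t}\le T\varepsilon_{\Jacobi}$. Insert \eqref{eq:onestep} into
\eqref{eq:telescope} and use Lemma~\ref{lem:schedule}:
\begin{equation}\label{eq:sum}
\TV(q_1,p_1)\lesssim\frac{d\log^2T}{T}+\sum_{t=2}^T\Gamma_t
+(\log T)\big(K\varepsilon_{\score}+d\,\varepsilon_{\Jacobi}\big).
\end{equation}
By \eqref{eq:moments}, $\Gamma_t\le8d^2\delta_t^2\lesssim d^2\log^2T/T^2$. This proves
Theorem~\ref{thm:main}. \qed

\subsection{Linear dependence on the dimension (Theorem~\ref{thm:linear})}\label{sec:linear-proof}

Only the bound on $\sum_t\Gamma_t$ has to change. For $1\le t\le T$ let
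\[
f_t\coloneqq(1-\oa_t)\,\E|s_t^\star(X_t)|^2=\E\big|\E[Z_t\mid X_t]\big|^2\in[0,d].
\]

\begin{lemma}\label{lem:fisher}
For $2\le t\le T$ we have $\Gamma_t\le2\delta_t\big(\frac{f_{t-1}}{1-\delta_t}-f_t\big)$.
\end{lemma}

See Appendix~\ref{app:fisher} for the proof. The factor in parentheses is nonnegative because
$\Gamma_t$ is, and it is at most $f_{t-1}-f_t+2\delta_td$. Since $\delta_t\le3\eta$,
\[
\sum_{t=2}^T\Gamma_t\le6\eta\sum_{t=2}^T\big(f_{t-1}-f_t+6\eta d\big)
\le6\eta d+36\eta^2dT\lesssim\frac{d\log^2T}{T}.
\]
Together with \eqref{eq:sum}, this proves Theorem~\ref{thm:linear}. \qed

\section{Discussion}

The convergence theorem of \citet{lwcc} for the probability flow ODE follows from an estimate for
one step. The Jacobian assumption plays two roles in that estimate: it controls the local change of
volume, and it limits the mass that the update can fold onto itself. The second role costs only a
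Frobenius norm, and Lemma~\ref{lem:lusin} uses nothing about $u$ except that it is $C^1$. It may
therefore be useful for other deterministic updates. We have not treated the stochastic or
accelerated samplers of that paper. Nor do we know whether the factor $d$ in
Theorem~\ref{thm:linear} is optimal.

\appendix

\section{Proof of the preliminary facts (Lemma~\ref{lem:schedule})}\label{app:schedule}

Let $b_t=\min\{\beta_1(1+\eta)^t,1\}$ and $S_t=\beta_1+\dots+\beta_t$. We have $b_1\le2\beta_1$,
and $b_t-b_{t-1}\le\eta b_{t-1}\le\beta_t$ for $t\ge2$. Hence $b_t\le2S_t$. Since
$\oa_t\le e^{-S_t}\le1/(1+S_t)$,
\[
1-\oa_t\ge\frac{S_t}{1+S_t}\ge\frac{b_t}{2+b_t}\ge\frac{b_t}3 .
\]
As $\beta_t=\eta b_t$ for $t\ge2$, this gives $\delta_t\le3\eta$.

For $t\ge T/2$ we have $(1+\eta)^t\ge e^{\eta T/4}=T^{c_1/4}\ge T^{c_0}$, so $\beta_t=\eta$. Thus
$a\coloneqq\oa_T\le e^{-\eta T/2}\le T^{-2c_R-2}$. Given $X_0$, the law of $X_T$ is
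$\N(\sqrt aX_0,(1-a)I_d)$. By convexity of relative entropy and \eqref{eq:bounded},
\[
\mathsf{KL}(q_T\,\|\,p_T)\le\frac a2\,\E|X_0|^2+\frac d2\big(-a-\log(1-a)\big)
\le\frac{T^{-2}+da^2}{2}\le\frac d{T^2}.
\]
Pinsker's inequality $\TV\le\sqrt{\mathsf{KL}/2}$ finishes the proof. \qed

\section{Proofs of the auxiliary lemmas}

\subsection{Proof of Lemma~\ref{lem:ratio}}\label{app:ratio}

All functions are evaluated at $x$.

\paragraph{The density.}
Let $v=\phi(x)-x=\frac\delta2s+u$. By Bayes' rule,
\[
\frac{q^-(x+v)}{q(x)}=(1-\delta)^{-d/2}\,
\E\Big[\exp\Big(\frac{|Z|^2}2-\frac{|Z+v|^2}{2(1-\delta)}\Big)\,\Big|\,X=x\Big].
\]
The exponent equals $-\big(\delta|Z|^2+2\langle Z,v\rangle+|v|^2\big)/\big(2(1-\delta)\big)$. Put
$\kappa=m-|s|^2=d+\Tr H\ge0$. Jensen's inequality, \eqref{eq:tweedie} and \eqref{eq:m} give
\begin{align}
\log\frac{q^-(\phi(x))}{q(x)}
&\ge\frac{\delta d}2-\frac{\delta\kappa-2\langle s,u\rangle+|v|^2}{2(1-\delta)}\notag\\
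&\ge\frac{\delta(d-\kappa)}2-\delta^2\kappa-2|s||u|-|v|^2
\ \ge\ -\frac\delta2\Tr H-\delta^2m-3K|u|.\label{eq:density}
\end{align}
The second inequality uses $\frac1{2(1-\delta)}\le\frac12+\delta\le1$. The third uses
$|v|^2\le\delta^2|s|^2+2|u|^2$, $|s|\le K$ and $2|u|\le1/(2K)\le K$.

\paragraph{The determinant.}
Write $J_\phi=I_d+A$ with $A=\frac\delta2H+J_u$. The condition $\xi\le1/4$ gives
$\frac\delta2\|H\|_\F\le\frac14$ and $\|J_u\|_\F\le d\|J_u\|\le\frac14$. Hence $\|A\|_\F\le\frac12$,
the determinant is positive, and $\log\det(I_d+A)=\sum_{k\ge1}(-1)^{k+1}\Tr(A^k)/k$. Since
$|\Tr(A^k)|\le\|A\|_\F^k$ for $k\ge2$,
\begin{equation}\label{eq:det}
\log\det J_\phi\ge\Tr A-\|A\|_\F^2\ge\frac\delta2\Tr H-\delta^2\|H\|_\F^2-2d\|J_u\| .
\end{equation}
In the last step we used $|\Tr J_u|\le d\|J_u\|$, $\|A\|_\F^2\le\delta^2\|H\|_\F^2+2\|J_u\|_\F^2$
and $2\|J_u\|_\F^2\le d\|J_u\|$.

The right-hand sides of \eqref{eq:density} and \eqref{eq:det} add up to at least $-3\xi$, and
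$e^{-3\xi}\ge1-3\xi$. \qed

\subsection{Proof of Lemma~\ref{lem:lusin}}\label{app:lusin}

Let $\rho=1/(16K)$, and let $W\sim\N(0,I_d)$ be independent of $X$. Call a pair
$(x,z)\in\R^d\times\R^d$
\begin{itemize}
\item \emph{flat} if $q(x+rz)\ge q(x)/2$ for all $r\in[0,\rho]$;
\item \emph{bad} if it is flat and $|u(x+rz)-u(x)|>r/4$ for some $r\in(0,\rho]$.
\end{itemize}
The bad pairs form the intersection of a closed set and an open set, so
$b(x)\coloneqq\Prob\big((x,W)\text{ is bad}\big)$ is a Borel function. Define
\[
\cL=\big\{x:\ |s(x)|\le K,\ \ |u(x)|\le\rho/4,\ \ b(x)\le1/8\big\}.
\]

\paragraph{Step 1: the set $\cL$ is large.}
Fix $z\ne0$ and a level $\ell>0$, and let $g(y)=|J_u(y)z|\,\mathbf 1\{q(y)>\ell/2\}$. This function
is bounded and has bounded support. Suppose that $(x,z)$ is bad and $q(x)>\ell$. By flatness the
segment from $x$ to $x+\rho z$ lies in $\{q>\ell/2\}$, so for some $r\in(0,\rho]$,
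\[
\int_0^rg(x+\theta z)\dd\theta\ge|u(x+rz)-u(x)|>\frac r4 .
\]
Apply \eqref{eq:riesz} on every line parallel to $z$ and integrate over these lines:
\[
\Leb\big\{x:\ (x,z)\text{ is bad},\ q(x)>\ell\big\}\le4\int_{\{q>\ell/2\}}|J_u(y)z|\dd y .
\]
Integrating over $\ell\in(0,\infty)$ gives $\Prob\big((X,z)\text{ is bad}\big)\le8\,\E|J_u(X)z|$.
Now average over $z=W$. Since $\E|AW|\le\|A\|_\F$ for every matrix $A$, we obtain
$\E\,b(X)\le8\,\E\|J_u(X)\|_\F$. The stated bound on $\Prob(X\notin\cL)$ follows from
\eqref{eq:moments} and Markov's inequality for $|u(X)|$ and $b(X)$.

\paragraph{Step 2: from a point of $\cL$, most directions are good.}
Let $x\in\cL$. Since $\nabla^2\log q\succeq-I_d$, for $0\le r\le\rho$ we have
\[
\log q(x)-\log q(x+rW)\le\rho\,|\langle s(x),W\rangle|+\frac{\rho^2}2|W|^2 .
\]
The right-hand side has mean at most
$\rho K+\rho^2d/2\le\frac1{16}+\frac1{1024}<\frac18\log2$. By Markov's inequality, $(x,W)$ fails to
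be flat with probability at most $1/8$. It is bad with probability at most $1/8$. Therefore
\begin{equation}\label{eq:most}
\Prob\big(|u(x+rW)-u(x)|\le r/4\big)\ge\frac34\qquad\text{for all }x\in\cL,\ 0<r\le\rho .
\end{equation}

\paragraph{Step 3: two nearby Gaussians overlap.}
Take distinct $x,x'\in\cL$ and put $r=|x-x'|$. If $r>\rho$, then $|u(x)-u(x')|\le\rho/2\le r/2$.
If $r\le\rho$, consider
\[
S=\{y:|u(y)-u(x)|\le r/4\},\qquad S'=\{y:|u(y)-u(x')|\le r/4\}.
\]
By \eqref{eq:most}, $S$ has mass at least $3/4$ under $\N(x,r^2I_d)$, and so does $S'$ under
$\N(x',r^2I_d)$. If $S$ and $S'$ were disjoint, these two laws would be at total variation distance
at least $1/2$. But their distance is $\Prob(|\N(0,1)|\le1/2)\le1/\sqrt{2\pi}<1/2$. So there is a
point $y\in S\cap S'$, and $|u(x)-u(x')|\le|u(x)-u(y)|+|u(y)-u(x')|\le r/2$. \qed

\subsection{Proof of Lemma~\ref{lem:fisher} (used only for Theorem~\ref{thm:linear})}
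\label{app:fisher}

By \eqref{eq:forward}, $X=X^-+\sqrt\delta\,W_t$ with $W_t$ independent of $X^-$. Given $X=x$, the
vector $X^-$ has density proportional to $q^-(y)e^{-|x-y|^2/(2\delta)}$. Let $\mu$ and
$\Sigma\succ0$ be its mean and covariance, and let $\psi(y)=\nabla\log q^-(y)+(x-y)/\delta$ be its
score. Tweedie's formula at noise variance $\delta$ reads $\Sigma=\delta(I_d+\delta H(x))$.

Both $q^-$ and $\nabla q^-$ are bounded, so integration by parts gives
$\E[\psi(X^-)(X^--\mu)^\top\mid X=x]=-I_d$. This yields the Cram\'er--Rao inequality
\[
0\le\E\big[|\psi(X^-)+\Sigma^{-1}(X^--\mu)|^2\,\big|\,X=x\big]
=\E\big[|\psi(X^-)|^2\,\big|\,X=x\big]-\Tr\Sigma^{-1}.
\]
Multiply by $\delta$ and average over $x$. If $a_1,\dots,a_d>-1$ are the eigenvalues of
$\delta H(X)$, then
\[
\E\sum_i\frac1{1+a_i}\le\delta\,\E\Big|\nabla\log q^-(X^-)+\frac{W_t}{\sqrt\delta}\Big|^2
=\frac{\delta f_{t-1}}{1-\delta}+d .
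\]
The equality uses independence, $\nabla\log q^-(X^-)=\sigma s_{t-1}^\star(X_{t-1})/\sqrt{\alpha_t}$
and $\alpha_t(1-\oa_{t-1})=\sigma^2(1-\delta)$. Now $\frac1{1+a}=1-a+\frac{a^2}{1+a}$, and
\eqref{eq:m} gives $\E\sum_ia_i=-\delta\,\E|s(X)|^2=-\delta f_t$. Hence
\[
\E\sum_i\frac{a_i^2}{1+a_i}\le\delta\Big(\frac{f_{t-1}}{1-\delta}-f_t\Big).
\]
Finally, $\min\{1,\sum_ia_i^2\}\le\sum_i\min\{1,a_i^2\}\le2\sum_i\frac{a_i^2}{1+a_i}$, and the
left-hand side has mean $\Gamma_t$. \qed

\end{document}
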